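\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Prob}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\D}{{\bf D}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{\textbf{\Large A Breakdown Point for Scalable Detection of Small Sparse Changes under Simultaneous Outliers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} A monitor of $K$ data streams should find an unknown sparse set of affected streams, withstand outliers, and run on a few stored numbers per stream. We determine when these demands are compatible in the gross error model where one outlier may corrupt all streams at once. Let a fixed number $m$ of streams shift by a small amount $\theta$, let the noise have a regular symmetric density with score $\psi$, let the outlier ratio be $\epsilon=r\theta$, and require an average run length $\gamma\ge(K/\theta)^4$. Detection is possible for $r<r_m=\E(\psi_1+\cdots+\psi_m)^+$ and impossible for $r>r_m$. Within the possible range, a second sharp threshold, $r^\dagger=\operatorname{ess\,sup}\psi$, governs scalability. For $r<r^\dagger$, a scheme with $O(K)$ counters attains the optimal order of delay, $\theta^{-2}\log\gamma$. For $r\ge r^\dagger$, the minimax delay with $s$ bits of memory, $s$ at least logarithmic, is $\theta^{-2}\{\log\gamma+K^2/(s+\theta^4s^2)\}$ up to logarithmic factors. For normal streams with $m=o(\log^2K)$, $1\le r\le\sqrt m/24$ and polynomially small $\theta$, we find the exact exponent of the delay for memory above $K\log^2K$ bits. For a fixed shift and an outlier ratio below both corresponding thresholds, nearly linear memory gives first-order optimal delay when $\log K=o(\log\gamma)$.}

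\section{Introduction}

Systems with many sensors are watched for small persistent changes that involve only a few of them. Zhang, Mei and Shi \cite{ZMS} identified three difficulties in this task: the affected streams are unknown, the data contain transient outliers, and the computation must be recursive. They combined robust local CUSUM statistics by shrinkage, and assessed the result through a false alarm breakdown point and a worst-case efficiency score. Their analysis concerns one family of schemes. It leaves open whether the three demands conflict, that is, whether a scheme that keeps a few numbers per stream can be as robust as one that keeps everything.

We answer this question for \emph{simultaneous} outliers. Each stream follows the same gross error model as in \cite{ZMS}, but the outliers of all streams occur at the same instants, as when a defective part or a power surge disturbs every sensor. This is casewise contamination, as opposed to the cellwise contamination of \cite{ZMS}; see \cite{Alq}. Neither joint model contains the other. With simultaneous outliers, $m$ affected streams together can tolerate about $\sqrt m$ times the outlier ratio that one stream can, when the shift is small. The issue is how much of this gain is available to a scalable scheme.

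We obtain three results, for symmetric location families satisfying a mild regularity condition. The main one, Theorem \ref{thm:main}, concerns fixed $m$, a small shift $\theta$ and an average run length at least polynomial in $K/\theta$. It gives the exact outlier ratio, in units of $\theta$, at which scalable schemes break down. It also gives the minimax delay beyond that ratio as a function of memory, up to logarithmic factors. For Laplace or logistic noise and large $m$, unrestricted schemes tolerate $\epsilon\asymp\theta\sqrt m$, while scalable schemes break down at $\epsilon=\theta$. There the delay jumps from about $\theta^{-2}$ to about $\min(K\theta^{-2},\theta^{-6})$. The lower bound allows unlimited computing time and uses no complexity assumption. Second, Theorem \ref{thm:normal} treats normal noise, polynomially small $\theta$ and $m=o(\log^2K)$. The loss then sets in gradually, on the scale $\epsilon\asymp\theta\sqrt{\log K}$. Third, Theorem \ref{thm:fixed} shows that for a fixed shift below the thresholds, and $\log K=o(\log\gamma)$, scalability costs no first-order efficiency.

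Sparse changes without outliers were studied in \cite{Mei,XS,Chan}. Robust detection by least favorable pairs is due to \cite{Huber,UVM}, and Tang et al.\ \cite{Tang} give delay rates under contamination and heavy tails. None of these works bounds the delay from below in terms of memory. Streaming algorithms for robust estimation were introduced in \cite{DKPP}. The closest memory lower bound is that of Dagan and Shamir \cite{DS}: finding two coordinates with correlation $\rho$ from $n$ samples and $s$ bits requires $ns\gtrsim K^2/\rho^2$, up to logarithms, if $\rho$ is below a large negative power of $K$. More recent bounds cover planted structures \cite{GHPS} and Gaussian mean testing under total variation contamination \cite{MST}, where the adversary may also delete data. To our knowledge, no sharp contamination threshold for low-memory procedures was known in Huber's model.

Our methods borrow several ideas. Iterative filtering comes from \cite{DKK16}, its one-pass form from \cite{DKPP}, and the last step of our scheme for normal data follows \cite{DKK18}. Outliers that erase low-order statistics appear in \cite{DKS}. Truncating the likelihood of a memory state is in the spirit of \cite{Raz}. The scaling $\epsilon=r\theta$ is that of shrinking neighborhoods \cite{Rieder}.

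Section \ref{sec:form} states the model and Section \ref{sec:method} the schemes. Section \ref{sec:eff} treats efficiency, Section \ref{sec:bd} treats breakdown, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

At time $n$ we observe a row $X_n=(X_{1,n},\dots,X_{K,n})$. Let $f$ be a positive, symmetric, absolutely continuous density, put $f_\theta(x)=f(x-\theta)$, and assume
\begin{equation}\label{eq:chi}
\int (f_\theta-f)^2/f\le C_f\theta^2,\qquad 0<\theta\le1 .
\end{equation}
The normal, Laplace and logistic densities qualify. The score $\psi=-f'/f$ is odd, and $\cI=\int\psi^2f\le C_f$ by Fatou's lemma. For a set $S$ of streams, $F_S$ is the product law with density $f_\theta$ on $S$ and $f$ elsewhere. We write $H(u)=\int u\,dH$, and $\E_0$ and $\|\cdot\|_2$ for expectation and $L^2$ norm under $F_\emptyset$.

Rows are independent. They have law $H_0$ before an unknown time $\nu$ and law $H_1$ from then on, where
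\begin{equation}\label{eq:model}
H_0=(1-\epsilon)F_\emptyset+\epsilon G_0,\qquad H_1=(1-\epsilon)F_S+\epsilon G_1,\qquad |S|=m .
\end{equation}
The set $S$ and the laws $G_0,G_1$ on $\mathbb R^K$ are unknown and arbitrary. The values of $\theta$, $m$ and $\epsilon=r\theta>0$ are known. A scheme designed for $\epsilon$ also covers every smaller ratio.

A \emph{scheme with $s$ bits} has at most $2^s$ states and evolves by
\begin{equation}\label{eq:rec}
M_n=\Phi_n(M_{n-1},X_n,\xi_n).
\end{equation}
The $\Phi_n$ are arbitrary measurable maps and the $\xi_n$ are independent random inputs. The alarm time $T$ is the time of entry into an absorbing alarm state. We require $\E^{(\infty)}_{H_0}T\ge\gamma$ for every $G_0$, and use Lorden's delay \cite{Lorden},
\[
\D(T)=\sup_{S,G_0,G_1}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\E^{(\nu)}\big[(T-\nu+1)^+\mid\cF_{\nu-1}\big],
\]
where $\cF_n$ is the history up to time $n$. Let $\D^*(s)$ be the infimum of $\D(T)$ over such schemes, and $\D^*(\infty)$ the infimum with no memory limit. Put
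\[
L=\log(K/\theta)+\log\log\gamma .
\]
A \emph{counter} is a register of $O(L)$ bits. Finally, with $\Psi_R(x)=\sum_{k\in R}\psi(x_k)$, define
\begin{equation}
r_j=\E_0\Psi_R^+\quad(|R|=j),\qquad r^\dagger=\operatorname{ess\,sup}\psi\in(0,\infty].
\end{equation}

\section{Our proposed method}\label{sec:method}

The schemes run in cycles of fixed length, each starting from empty memory. A cycle first searches for a short list of tests and then applies them to fresh rows. Only the second part is responsible for false alarms.

For a bounded function $u$ of a row with law $H$, let
\[
\lambda(u)=\theta^{-1}\{H(u)-(1-\epsilon)\E_0u\},
\]
and let $\hat\lambda(u)$ be the estimate in which a sample mean replaces $H(u)$. Before the change, $\lambda(u)=rG_0(u)$. After it,
\begin{equation}\label{eq:lambda}
\lambda(u)=\E_0(u\Delta)+rG_1(u),\qquad \Delta=\frac{1-\epsilon}{\theta}\Big(\frac{dF_S}{dF_\emptyset}-1\Big).
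\end{equation}
The function $\Delta$ depends only on the streams in $S$, and $\|\Delta\|_2\le b_\Delta:=\theta^{-1}\{(1+C_f\theta^2)^m-1\}^{1/2}$. Since $f'$ is integrable, $\Delta\to\Psi_S$ in $L^1(F_\emptyset)$ as $\theta\to0$ with $m$ fixed. For a set $R$ of streams put
\[
\chi_R=\one\{\Psi_R>0\}+\tfrac12\one\{\Psi_R=0\}.
\]
Then $\E_0\chi_R=1/2$ by symmetry, and $\chi_\emptyset\equiv1/2$.

\subsection{Robust search for affected streams}

The search takes a set $R$, a tolerance $\zeta$, and at most $K^2$ \emph{features}. A feature is a function $\varphi$ with $|\varphi|\le b$ and $\E_0\varphi=0$ that depends on one or two streams outside $R$, called its support. Set
\[
p_*=\lfloor 2rb/\zeta\rfloor+1,\qquad \omega=\Big(\frac{\zeta}{b\,b_\Delta}\Big)^2,\qquad
q=\Big\lceil\max\Big\{\frac{mb\,b_\Delta}{\zeta},\ \frac{8r^2b^2}{\zeta^2}\log\frac{p_*}{\omega}\Big\}\Big\rceil .
\]
Start with the weight $w\equiv1$ and repeat the following \emph{sweep} at most $p_*$ times.
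\begin{enumerate}
\item Estimate each $\lambda(\chi_Rw\varphi)$ from $n_1$ rows not used in earlier sweeps. Flag $\varphi$ if $|\hat\lambda(\chi_Rw\varphi)|>4\zeta$.
\item As the estimates arrive, select greedily up to $q$ flagged features with disjoint supports. If fewer than $q$ are selected, return the union $U$ of their supports.
\item Otherwise let $\bar\varphi$ be the average of the selected features, each multiplied by the sign of its estimate. Replace $w$ by $w\one\{\bar\varphi\le\zeta/(2r)\}$.
\end{enumerate}
If no sweep returns a set, put $U=\emptyset$. The reason for step 3 is that a change in $m$ streams cannot disturb many disjoint features. If many are disturbed, the outliers are responsible, and $\bar\varphi$ exposes them.

\begin{lemma}\label{lem:search}
Let $n_1=\lceil 8b^2(\zeta\theta)^{-2}\log(2K^2p_*/\eta)\rceil$, and allow rounding errors of $\zeta\theta/2$ in the features. After the change, with probability at least $1-\eta$, the returned set $U$ and the final weight $w$ satisfy
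\begin{equation}\label{eq:cert}
|\E_0(\chi_R\varphi\Delta)+rG_1(\chi_Rw\varphi)|\le6\zeta
\end{equation}
for every feature whose support misses $U$. Moreover $|U|\le2q$.
\end{lemma}

If the estimates do not all fit in memory, a sweep is split into batches of $n_1$ rows. Suppose there are at most $K_1^2$ features, involving $K_1$ streams. Giving each feature in a batch its own counter requires
\begin{equation}\label{eq:count}
O(1+K_1^2L/s)
\end{equation}
batches. Alternatively, if $s\ge Cn_1L$, split the streams into groups of size of order $s/(n_1L)$. For each pair of groups, store $n_1$ rows of their rounded scores (or signs, if the features use signs), together with the values of $\chi_Rw$. This requires
\begin{equation}\label{eq:store}
O\big(1+(K_1n_1L/s)^2\big)
\end{equation}
batches. The weight $w$ is stored through the names and signs of at most $p_*q$ features.

\subsection{Global confirmation}\label{sec:confirm}

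Suppose the search produces at most $N_0$ tests $\chi$ with values in $\{0,\frac12,1\}$. Given $\delta>0$, take $n_2=\lceil(\delta\theta)^{-2}\log(N_0\gamma)\rceil$ fresh rows and raise an alarm if $\hat\lambda(\chi)>r+\delta$ for some test.

Before the change, $\lambda(\chi)\le r$ for every test. By Hoeffding's inequality a cycle raises a false alarm with probability at most $1/\gamma$, so the run length constraint holds. Call $\chi$ a \emph{witness} if $\lambda(\chi)\ge r+2\delta$ after the change. A witness fails to trigger the alarm with probability at most $1/\gamma$. Hence, if $\gamma\ge4$ and the list contains a witness with probability at least $3/4$, then $\D(T)$ is at most three cycle lengths.

\section{Worst-case detection efficiency}\label{sec:eff}

We first keep the size of the change fixed. Let $v_m$ be the total variation distance between $f^{\otimes m}$ and $f_\theta^{\otimes m}$, and put
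\[
\epsilon_m=\frac{v_m}{1+v_m},\qquad \epsilon^\dagger=1-\operatorname{ess\,inf}\frac{f}{f_\theta}.
\]
For $0<\epsilon<\epsilon_m$ the gross error neighborhoods of these two laws are disjoint. Huber \cite{Huber} showed that they then contain distinct laws $Q_0,Q_1$ with the following property. The function $u^*=\log(dQ_1/dQ_0)$ is bounded, is stochastically largest under $Q_0$ within the first neighborhood, and is stochastically smallest under $Q_1$ within the second. Put $I_\epsilon=Q_1(u^*)>0$.

\begin{theorem}\label{thm:fixed}
Fix $m$, $\theta\in(0,1]$ and $0<\epsilon<\min(\epsilon_m,\epsilon^\dagger)$. If $\gamma\to\infty$, $\log K=o(\log\gamma)$ and $s/(KL)\to\infty$, then
\[
\D^*(s)\sim\D^*(\infty)\sim\frac{\log\gamma}{I_\epsilon}.
\]
For any fixed $\eta>0$, a scheme with $O(K)$ counters and $O(K)$ operations per row is asymptotically within a factor $1+\eta$ of this delay.
\end{theorem}

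The lower bound holds even if $S$ is known, so neither sparsity nor scalability lowers the efficiency $\log\gamma/\D^*$ in this range. For normal data $\epsilon^\dagger=1$. With $\theta=1$ and $m=10$, the values used in \cite{ZMS}, the theorem covers all $\epsilon<\epsilon_{10}\approx0.470$. The best $L_\alpha$-CUSUM scheme of \cite{ZMS} breaks down at $0.233$. That failure is caused by a single marginal law, so it also occurs in model \eqref{eq:model}.

\section{Breakdown point analysis}\label{sec:bd}

The condition $\epsilon<\epsilon^\dagger$ says that outliers cannot make an affected stream look exactly like a clean one. Our main result shows that, for small shifts, this is precisely the condition under which scalable schemes succeed. Put
\[
\Gamma(s)=\frac{K^2}{s+\theta^4s^2}.
\]

\begin{theorem}\label{thm:main}
Fix $f$, $m$ and $r>0$. There are positive constants $c,C,\theta_0,K_0$, depending only on these, such that the following holds for $\theta\le\theta_0$, $K\ge K_0$, $\gamma\ge(K/\theta)^4$ and $\epsilon=r\theta$.

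\noindent(a) If $r<\min(r^\dagger,r_m)$ and $s\ge CKL$, then
\[
c\,\theta^{-2}\log\gamma\le\D^*(\infty)\le\D^*(s)\le C\theta^{-2}\log\gamma .
\]

\noindent(b) If $r^\dagger\le r<r_m$ and $s\ge CL$, then $\D^*(\infty)\ge c\,\theta^{-2}\log\gamma$ and
\[
c\,\theta^{-2}\{\log\gamma+L^{-15}\Gamma(s)\}\le\D^*(s)\le C\theta^{-2}\{\log\gamma+L^{5}\Gamma(s)\}.
\]

\noindent(c) If $r>r_m$, then $\D^*(\infty)\ge\gamma$.

\noindent The lower bounds in (a) and (b) remain true if the run length constraint is imposed only on uncontaminated data.
\end{theorem}

Substituting polynomial scalings gives the following.

\begin{corollary}\label{cor}
In Theorem \ref{thm:main} let $r<r_m$, $K\to\infty$, $\theta=K^{-\tau}$ with $\tau>0$, $\log\gamma=K^{o(1)}$, and $CKL\le s\le K^{1+o(1)}$. Then $\D^*(\infty)=\theta^{-2}K^{o(1)}$, and
\[
\frac{\D^*(s)}{\D^*(\infty)}=\begin{cases}O(1),&r<r^\dagger,\\ K^{\min(1,4\tau)+o(1)},&r\ge r^\dagger.\end{cases}
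\]
\end{corollary}

In this sense the breakdown point of scalable monitoring is $\theta\min(r^\dagger,r_m)$, while that of unrestricted monitoring is $\theta r_m$. Here breakdown means that the run length cannot be maintained without a polynomial loss in delay. Between the two points, avoiding that loss takes $\min(K^2,K\theta^{-2})K^{o(1)}$ bits. This is the size of the correlation matrix or of the whole window of raw data, whichever is smaller.

For Laplace noise, $\psi$ is a random sign, so $r^\dagger=1$ and $r_m\sim\sqrt{m/(2\pi)}$. Case (b) occurs as soon as $m\ge7$, since $r_7=35/32$. For logistic noise, $\psi$ is uniform on $(-1,1)$, so $r^\dagger=1$ and $r_m\sim\sqrt{m/(6\pi)}$. A bounded score protects the ordinary CUSUM from outliers, as observed in \cite{ZMS}, but it also lets outliers conceal which streams have changed.

For normal noise, $r^\dagger=\infty$ and case (b) never occurs with $m$ fixed. The obstruction returns when $m$ is of order $\log K$.

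\begin{theorem}\label{thm:normal}
Let $f$ be standard normal, and fix $\tau>0$, $\sigma\ge1$ and $a\in[0,\infty]$. Let $K\to\infty$ with $\theta=K^{-\tau}$, $\gamma\ge(K/\theta)^4$, $\log\gamma=K^{o(1)}$, and
\[
m=o(\log^2K),\qquad 1\le r\le\frac{\sqrt m}{24},\qquad \frac{r^2}{2\log K}\to a,\qquad K\log^2K\le s=K^{\sigma+o(1)} .
\]
Then
\[
\D^*(s)=\theta^{-2}K^{\beta+o(1)},\qquad \beta=\big(\min\{a,\ 2-\sigma,\ 2+4\tau-2\sigma\}\big)^+ .
\]
\end{theorem}

The three terms correspond to three ways of finding the affected streams: waiting for observations too far in the tail to be masked, cycling through pairs of streams, and storing raw data. The theorem says that no other use of memory gives a better exponent.

\section{Conclusion}\label{sec:con}

Under simultaneous outliers and small shifts, sparsity, robustness and scalability are compatible below an explicit outlier ratio and in conflict above it. We have located that ratio and determined the cost of the conflict. Several cases remain open. The logarithmic factors in Theorem \ref{thm:main}(b) are not sharp, and the boundary $r=r_m$ is not covered. Our bounds do not treat $m$ growing as a power of $K$. The impossibility results use the dependence of outliers across streams, and make no claim about independent outliers.

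\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\refstepcounter{section}
\subsection*{A. Proof of Lemma \ref{lem:search} and two preliminary facts}

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every estimate in every sweep is within $\zeta$ of its target. Assume this event.

Under $F_\emptyset$, $\bar\varphi$ is an average of $q$ independent centered variables bounded by $b$. So each execution of step 3 removes $F_\emptyset$-mass at most $\exp\{-q\zeta^2/(8r^2b^2)\}\le\omega/p_*$. Thus $F_\emptyset(w=0)\le\omega$ throughout, and by Cauchy--Schwarz
\begin{equation}\label{eq:drop}
|\E_0\{(1-w)u\Delta\}|\le\zeta\qquad\text{whenever }|u|\le b .
\end{equation}

Suppose a sweep reaches step 3. Then $\lambda(\chi_Rw\bar\varphi)\ge3\zeta$. A feature whose support misses $S$ has $\E_0(\chi_R\varphi\Delta)=0$, and at most $m$ selected supports meet $S$. Hence $\E_0(\chi_Rw\bar\varphi\Delta)\le mb\,b_\Delta/q+\zeta\le2\zeta$. By \eqref{eq:lambda},
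\[
\frac\zeta r\le G_1(\chi_Rw\bar\varphi)\le\frac{\zeta}{2r}+b\,G_1\Big(w=1,\ \bar\varphi>\frac{\zeta}{2r}\Big).
\]
So step 3 removes new $G_1$-mass at least $\zeta/(2rb)$, which can happen fewer than $p_*$ times. Some sweep therefore returns at step 2. In that sweep every flagged support meets $U$, so a feature whose support misses $U$ has $|\lambda(\chi_Rw\varphi)|\le5\zeta$. With \eqref{eq:drop} this gives \eqref{eq:cert}.\qed

\begin{lemma}\label{lem:tail}
Let $\cA\subset\mathbb R$ and $p=\int_{\cA}f$, and suppose $(1-\epsilon)\int_{\cA}f_\theta-p>12\zeta\theta$. Run the search with $R=\emptyset$ and the $K$ features $\varphi_k=\one\{x_k\in\cA\}-p$. Then \eqref{eq:cert} implies $S\subset U$.
\end{lemma}

\begin{proof}
For $k\in S$ we have $\E_0(\varphi_k\Delta)=(1-\epsilon)(\int_{\cA}f_\theta-p)/\theta>12\zeta+rp$. Also $rG_1(w\varphi_k)\ge-rp$. Since $\chi_\emptyset=1/2$, \eqref{eq:cert} fails for $\varphi_k$.
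\end{proof}

The next reduction is standard; compare \cite{Lai}.

\begin{lemma}\label{lem:block}
Let $T$ use $s\le\infty$ bits and satisfy $\E^{(\infty)}_{H_0}T\ge\gamma$ for one law $H_0$ in \eqref{eq:model}. For each $n\ge1$ there are a recursion \eqref{eq:rec} on $n$ rows, with $s$ bits and a random initial state independent of the rows, and an event $B$ determined by its final state, such that
\[
\Prob_{H_0}(B)\le n/\gamma,\qquad \D(T)\ge n\{1-\Prob_{H_1}(B)\}\quad\text{for every $H_1$ in \eqref{eq:model}}.
\]
\end{lemma}

\begin{proof}
Some $j\ge0$ has $\Prob_{H_0}(T>jn)>0$ and $\Prob_{H_0}(T\le jn+n\mid T>jn)\le n/\gamma$. Otherwise $\E T\le n\sum_{j\ge0}\Prob(T>jn)<\gamma$. Start from the law of $M_{jn}$ given $T>jn$, let $B$ be an alarm within the next $n$ rows, and take $\nu=jn+1$.
\end{proof}

Apply this with $H_0=F_\emptyset$, $H_1=F_S$ and $n=\lfloor\log\gamma/(4C_fm\theta^2)\rfloor$. By Cauchy--Schwarz and \eqref{eq:chi}, $\Prob_{H_1}(B)^2\le\gamma^{1/4}n/\gamma$. This is at most $1/4$ when $\gamma\ge(K/\theta)^4$ and $K$ is large. So under the assumptions of Theorem \ref{thm:main} or \ref{thm:normal},
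\begin{equation}\label{eq:basic}
\D^*(\infty)\ge c\log\gamma/(m\theta^2).
\end{equation}

\refstepcounter{section}
\subsection*{B. Proof of Theorem \ref{thm:fixed}}

Fix a small $\eta>0$. For the lower bound, let $H_i$ have law $Q_i$ on $S$ and independent coordinates with density $f$ elsewhere. Take $n=\lfloor(1-\eta)\log\gamma/I_\epsilon\rfloor$ in Lemma \ref{lem:block}. By the law of large numbers for $u^*$,
\[
\Prob_{H_1}(B)\le e^{(1+\eta)nI_\epsilon}n/\gamma+o(1)\to0 ,
\]
so $\D^*(\infty)\ge(1-o(1))n$.

For the upper bound, the set $\cA=\{(1-\epsilon)f_\theta>f\}$ has positive measure because $\epsilon<\epsilon^\dagger$. So Lemma \ref{lem:tail} applies with a constant $\zeta$. Using $O(1+\log K)$ rows, $O(K)$ counters and $O(K)$ operations per row, the search returns a set $U$ of bounded size that contains $S$ with probability at least $1-\eta$. Let $N_0$ bound the number of its $m$-subsets.

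Round $u^*$ down to a multiple of $\eta$, and put $d=\lceil1/\eta\rceil$. For each $m$-subset of $U$, sum the rounded $u^*$ over $\lceil(1+\eta)\log\gamma/(I_\epsilon-\eta)\rceil$ fresh rows. Raise an alarm if a sum exceeds $\log(2dN_0\gamma)$. Run $d$ copies of this cycle, with starting times evenly staggered over one cycle length.

Before the change, Huber's property gives $H_0(e^{u^*})\le1$ on every subset. By Markov's inequality and a union bound, $\Prob(T\le t)\le t/(2\gamma)$ for all $t$, so $\E T\ge\gamma$. After the change, the summands for $S$ are bounded and have mean at least $I_\epsilon-\eta$. A cycle therefore succeeds with probability at least $1-2\eta$ for large $\gamma$, uniformly in $G_1$. Hence
\[
\D(T)\le\Big(\eta+\frac1{1-2\eta}+o(1)\Big)\frac{(1+\eta)\log\gamma}{I_\epsilon-\eta}.
\]
The memory is $O(KL)$ for each $\eta$. Let $\eta\to0$.\qed

\refstepcounter{section}
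\subsection*{C. A lower bound when no single stream is informative}

The following tool has the form of the bound in \cite{DS} when $\rho$ is very small. We need it without any relation between $\rho$ and $K$.

\begin{proposition}\label{prop:mem}
Let $\cV$ be a family of $N$ sets of $m\ge2$ streams, any two of which share at most one stream. For $v\in\cV$ let $h_v$ depend only on the streams in $v$, with $|h_v|\le\rho\le1$ and $\E_0(h_v\mid x_k)=0$ for all $k$. Let the rows be i.i.d.\ with law $F_\emptyset$ under $\Prob_0$, and with law $(1+h_v)F_\emptyset$ under $\Prob_v$. Consider a recursion \eqref{eq:rec} with $s\ge1$ bits and an initial state independent of the rows. Then every event $B$ determined by $M_n$ satisfies
\[
\frac1N\sum_{v\in\cV}\Prob_v(B)\le2\Prob_0(B)+\frac CN\big\{1+\Lambda^{15}n\rho^2(s+\rho^4s^2)\big\},
\]
where $\Lambda=m+\log(Kn)$ and $C$ is an absolute constant.
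\end{proposition}

\begin{proof}
All expectations are under $\Prob_0$. Note that $N\le K^2$ and that each stream lies in at most $K$ sets.

\medskip\noindent\emph{Step 1: capped likelihood ratios.}
Define functions of $M_t$ by $\ell_0^v=1$ and
\[
\tilde\ell_t^v=\E[\ell_{t-1}^v(1+h_v(X_t))\mid M_t],\qquad \ell_t^v=\min(\tilde\ell_t^v,2),\qquad \alpha_t^v=\tilde\ell_t^v-\ell_t^v\in[0,2].
\]
For a set $I$ of times write
\[
A_I^v=\sum_{t\in I}\alpha_t^v,\qquad Z_I^v=\sum_{t\in I}\ell_{t-1}^vh_v(X_t),
\]
and use the subscript $t$ for $I=\{1,\dots,t\}$. By induction, $\Prob_v(M_t=z)\ge\ell_t^v(z)\Prob_0(M_t=z)$ for every state $z$, and $\E\ell_t^v=1-\E A_t^v$. Therefore $\Prob_v(B^c)\ge\E\ell_n^v-2\Prob_0(B)$, that is,
\begin{equation}\label{eq:over}
\Prob_v(B)\le2\Prob_0(B)+\E A_n^v .
\end{equation}

Given $M_{t-1}$, the state $M_t$ is independent of $\cF_{t-1}$. A second induction thus gives $\ell_t^v=1+\E[Z_t^v-A_t^v\mid M_t]$. Multiply by $\alpha_t^v$, which vanishes unless $\ell_t^v=2$, and take expectations:
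\[
\E\alpha_t^v+\E(\alpha_t^vA_t^v)=\E(\alpha_t^vZ_t^v).
\]
Since $\sum_t\alpha_t^vA_t^v\ge(A_n^v)^2/2$, we obtain
\begin{equation}\label{eq:W}
W:=\sum_v\E\{A_n^v+\tfrac12(A_n^v)^2\}\le\sum_v\sum_{t\le n}\E(\alpha_t^vZ_t^v).
\end{equation}
By \eqref{eq:over} it suffices to bound $W$.

\medskip\noindent\emph{Step 2: a dyadic decomposition.}
For $1\le i\le n$ let $2^j$ be the largest power of two dividing $i$, and call $j$ the level of $i$. Define the integer intervals $I_i=(i-2^j,i]$ and $J_i=[i,i+2^j)\cap[1,n]$. Each pair $t'\le t$ belongs to $I_i\times J_i$ for exactly one $i$, the point of highest level in $[t',t]$. Put $y_i^v(z)=\E[A_{J_i}^v\mid M_i=z]$. By the Markov property, \eqref{eq:W} becomes
\begin{equation}\label{eq:dyadic}
W\le\sum_{i=1}^n\E\sum_vy_i^v(M_i)Z_{I_i}^v .
\end{equation}
There are at most $2\Lambda$ levels. Level $j$ has at most $n/2^j$ points, and within a level the $I_i$ are disjoint, as are the $J_i$. Write $|\cdot|_p$ for the $\ell^p$ norm on $\mathbb R^{\cV}$. By Jensen's inequality, for $1\le p\le2$,
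\begin{equation}\label{eq:norms}
\sum_{i\text{ of level }j}\E|y_i(M_i)|_p^p\le\sum_v\E(A_n^v)^p\le2W ,
\end{equation}
and for $p=1$ the bound is $W$.

\medskip\noindent\emph{Step 3: a uniform martingale bound.}
Fix an interval $I\subset[1,n]$ and at most $2^sN$ nonempty subfamilies $V\subset\cV$. We claim that, outside an event of probability $2e^{-17\Lambda}$, all of them satisfy
\begin{equation}\label{eq:sets}
\sum_{v\in V}Z_I^v\le C\rho\sqrt s\,\big\{\Lambda\sqrt{|I||V|}+\Lambda^{7/4}|V|^{3/4}\big\}.
\end{equation}

First fix a stream $k$, a family $V'$ of $d\ge1$ sets containing $k$, and subsets $E_v\subset v\setminus\{k\}$ for $v\in V'$. Put
\begin{equation}\label{eq:Y}
Y_t=\sum_{v\in V'}\ell_{t-1}^v\big\{\E_0(h_v\mid x_{E_v\cup\{k\}})-\E_0(h_v\mid x_{E_v})\big\}(X_t).
\end{equation}
Let $\overline{Y_t^2}$ be the integral of $Y_t^2$ over $X_{k,t}$, with everything else fixed. The sets $v\setminus\{k\}$ are disjoint. So given $\cF_{t-1}$ and $X_{k,t}$, the summands in \eqref{eq:Y} are independent and bounded by $4\rho$. They are centered because $\E_0(h_v\mid x_k)=0$. Hence $Y_t$ is conditionally subgaussian with variance proxy $16\rho^2d$, and
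\[
\E[\exp\{Y_t^2/(64\rho^2d)\}\mid\cF_{t-1}]\le\sqrt2 .
\]
By Jensen's inequality the same holds for $\overline{Y_t^2}$. Cauchy--Schwarz, iteration over $t$ and Markov's inequality now give
\begin{equation}\label{eq:qv}
\sum_{t\in I}\big(Y_t^2+\overline{Y_t^2}\big)\le128\rho^2d\,(|I|+20d\Lambda)
\end{equation}
except with probability $e^{-20d\Lambda}$. For each $d$ there are at most $K(K2^m)^d\le e^{2d\Lambda}$ choices of $k$, $V'$ and $(E_v)$. So \eqref{eq:qv} holds for all choices at once, except with probability $e^{-17\Lambda}$.

Now fix $V$, and order the streams by decreasing number of sets of $V$ that contain them. For each $k$, let $V_k$ consist of the sets of $V$ that contain both $k$ and an earlier stream, and put $d_k=|V_k|$. If $k$ has position $i$, then $d_k\le m|V|/i$ by the ordering. Also $d_k\le i$, because two sets through $k$ share no other stream. Thus $d_k^2\le m|V|$, and
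\begin{equation}\label{eq:deg}
\sum_kd_k\le m|V|,\qquad\sum_kd_k^2\le(m|V|)^{3/2}.
\end{equation}
Let $Y_{t,k}$ be \eqref{eq:Y} with $V'=V_k$ and $E_v$ the part of $v$ that precedes $k$. Reveal each row one stream at a time, in this order. Then the $Y_{t,k}$ are martingale differences with conditional variances $\overline{Y_{t,k}^2}$. The first stream of a set $v$ contributes nothing to the telescoping sum for $h_v$, so $\sum_{t\in I}\sum_kY_{t,k}=\sum_{v\in V}Z_I^v$. On the event \eqref{eq:qv}, by \eqref{eq:deg},
\[
Q:=\sum_{t\in I}\sum_k\big(Y_{t,k}^2+\overline{Y_{t,k}^2}\big)\le Q_V:=C\rho^2\{m|V||I|+\Lambda(m|V|)^{3/2}\}.
\]
The elementary inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that $\E\exp(u\sum Y_{t,k}-u^2Q/2)\le1$ for all real $u$; compare \cite{Delyon}. Therefore
\[
\Prob_0\Big(\sum Y_{t,k}>\sqrt{2Q_V(s+20\Lambda)},\ Q\le Q_V\Big)\le e^{-s-20\Lambda}.
\]
A union bound over the subfamilies proves \eqref{eq:sets}, since $m\le\Lambda$ and $s+20\Lambda\le21s\Lambda$.

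\medskip\noindent\emph{Step 4: conclusion.}
Apply \eqref{eq:sets}, with $I=I_i$, to the level sets $V_u=\{v:y_i^v(z)>u\}$ for all states $z$ and all $u\ge0$. At most $2^sN$ of them are distinct and nonempty. If $y_{(1)}\ge\dots\ge y_{(N)}\ge0$ are the entries of a vector $y$, then by H\"older's inequality
\[
\int_0^\infty|V_u|^{1/p}du\le\sum_{k=1}^Ny_{(k)}k^{1/p-1}\le(1+\log N)^{1-1/p}|y|_p .
\]
Integrating \eqref{eq:sets} over $u$, we find that outside an event of probability $2e^{-17\Lambda}$,
\begin{equation}\label{eq:long}
\sum_vy_i^v(M_i)Z_{I_i}^v\le C\Lambda^2\rho\sqrt s\,\big\{\sqrt{|I_i|}\,|y_i(M_i)|_2+|y_i(M_i)|_{4/3}\big\}.
\end{equation}
We use this on the levels with $2^j>n_0:=2^{-14}\rho^{-2}\Lambda^{-3}$. On the other levels, Azuma's inequality gives $\max_vZ_{I_i}^v\le1/(8\Lambda)$ except with probability $Ne^{-20\Lambda}$. Apart from these exceptions, those levels contribute at most $W/4$ to \eqref{eq:dyadic}. Since $y_i^v\le2n$ and $|Z_I^v|\le2n$, all exceptional events together contribute at most $8Nn^3e^{-17\Lambda}\le1$.

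Sum \eqref{eq:long} within each level, using H\"older's inequality and \eqref{eq:norms}, and then over levels. This gives
\[
W\le1+\frac W4+C\Lambda^3\rho\sqrt s\,\big\{(nW)^{1/2}+(n/n_0)^{1/4}W^{3/4}\big\}.
\]
As $W$ is finite, $W\le C(1+\Lambda^6n\rho^2s+\Lambda^{15}n\rho^6s^2)$. The proposition follows from \eqref{eq:over}.
\end{proof}

We use the following family. For $K\ge2m^2$, choose a prime $p$ with $K/(2m)\le p\le K/m$, and label $mp$ of the streams by $\{1,\dots,m\}\times\mathbb F_p$. The sets $\{(i,x+iy):1\le i\le m\}$, for $x,y\in\mathbb F_p$, meet pairwise in at most one stream. Their number is
\begin{equation}\label{eq:N}
N=p^2\ge K^2/(4m^2).
\end{equation}

\refstepcounter{section}
\subsection*{D. Proof of Theorem \ref{thm:main}}

In (a) and (b) take $\delta=(r_m-r)/4$. Since $\lambda(\chi_S)\ge\E_0(\chi_S\Delta)\to r_m$, the test $\chi_S$ is a witness for small $\theta$. The lower bound $c\,\theta^{-2}\log\gamma$ is \eqref{eq:basic}.

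\medskip\noindent\emph{Upper bound in (a).}
Let $\cA=\{\psi>r\}$, which has positive measure. Then
\[
\theta^{-1}\Big\{(1-\epsilon)\int_{\cA}f_\theta-\int_{\cA}f\Big\}\to\int_{\cA}(\psi-r)f>0 .
\]
So Lemma \ref{lem:tail} applies with a constant $\zeta$, and we take $\eta=1/4$. The search uses $O(K)$ counters and $O(\theta^{-2}\log K)$ rows. List the tests $\chi_R$ for all $m$-subsets $R$ of $U$, and apply Section \ref{sec:confirm}. The bound follows because $\log K\le\log\gamma$.

\medskip\noindent\emph{Upper bound in (b).}
Here $|\psi|\le r^\dagger<\infty$ almost everywhere, and we take a version for which this holds everywhere. Build a tree of sets with root $\emptyset$. At a node $R$ with $|R|<m$, run the search with the features
\[
\psi(x_k),\qquad\psi(x_k)^2-\cI,\qquad\psi(x_k)\psi(x_l)\qquad(k,l\notin R,\ k\ne l),
\]
and give $R$ the children $R\cup\{k\}$, $k\in U$. For constant $\zeta$ the number of nodes is bounded, by a constant that does not depend on $\eta$. Choose $\eta$ so that \eqref{eq:cert} holds at all nodes with probability at least $3/4$. List $\chi_R$ for every node $R$.

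We show that the list then contains a witness. Let $R$ be a largest node contained in $S$. If $R=S$ we are done. Otherwise put $R'=S\setminus R$ and $j=|R'|$. The set $U$ returned at $R$ misses $R'$. For a feature supported in $R'$, independence gives $\E_0(\chi_R\varphi\Psi_S)=\frac12\E_0(\varphi\Psi_{R'})$. This equals $\cI/2$ for features of the first kind and, by symmetry, zero for the other two kinds.

Define a nonnegative measure by $G^*(u)=rG_1(\chi_Rwu)$, and let $\kappa\le r$ be its mass. For small $\theta$, replacing $\Delta$ by $\Psi_S$ in \eqref{eq:cert} costs at most $\zeta$. Summing over features,
\[
|G^*(\Psi_{R'})+j\cI/2|\le7m\zeta,\qquad|G^*(\Psi_{R'}^2)-j\cI\kappa|\le7m^2\zeta .
\]
Since $G^*(\Psi_{R'})^2\le\kappa\,G^*(\Psi_{R'}^2)$, it follows that
\[
\kappa\ge\tfrac12\sqrt{j\cI}-O(\zeta)\ge\tfrac12\E_0|\Psi_{R'}|-O(\zeta)=r_j-O(\zeta).
\]
Thus, to conceal $R'$, the outliers must put mass where it raises $\chi_R$. By subadditivity of the positive part,
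\[
\lambda(\chi_R)\ge\E_0(\chi_R\Delta)+\kappa\ge r_{m-j}+r_j-O(\zeta)\ge r_m-O(\zeta).
\]
So $\chi_R$ is a witness if $\zeta$ is a small enough constant.

It remains to count rows. There are $O(1)$ sweeps, and $n_1=O(\theta^{-2}\log K)$. The tree, the weights and the confirmation need $O(L)$ bits. If $\theta^4s<L^3$, then \eqref{eq:count} is $O(1+L^4\Gamma(s))$. If $\theta^4s\ge L^3$, then $s\ge Cn_1L$ for small $\theta$, and \eqref{eq:store} is $O(1+L^4\Gamma(s))$. In both cases a cycle has length $O(\theta^{-2}\{\log\gamma+L^5\Gamma(s)\})$.

\medskip\noindent\emph{Lower bound in (b).}
We have $m\ge2$, because $r_1<r^\dagger$. Since $|\psi|\le r$, also $e^{-\epsilon}\le f_\theta/f\le e^{\epsilon}$. Hence
\[
g=\{f-(1-\epsilon)f_\theta\}/\epsilon
\]
is a density with $0\le g\le2f$. For $v$ in the family \eqref{eq:N}, take $S=v$, and let $G_1$ have independent coordinates with density $g$ on $v$ and $f$ elsewhere. Then $H_1=(1+h_v)F_\emptyset$, where
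\begin{equation}\label{eq:h}
h_v=(1-\epsilon)\prod_{k\in v}\frac{f_\theta}{f}(x_k)+\epsilon\prod_{k\in v}\frac gf(x_k)-1 .
\end{equation}
We have $|h_v|\le C\theta$. Every stream has density exactly $f$, so $\E_0(h_v\mid x_k)=0$.

Let $n=\lfloor c\,\theta^{-2}L^{-15}\Gamma(s)\rfloor$. We may assume $n\ge1$. Then $n\le K^2/\theta^2$, so $\Lambda\le CL$. Combine Lemma \ref{lem:block}, for $H_0=F_\emptyset$, with Proposition \ref{prop:mem}. For small $c$ and large $K$, some $v$ has $\Prob_v(B)\le1/2$, so $\D(T)\ge n/2$. Together with \eqref{eq:basic}, this proves the bound.

\medskip\noindent\emph{Part (c).}
As $\theta\to0$, $v_m=\theta r_m+o(\theta)$. So $(1-\epsilon)(1+v_m)\le1$ for small $\theta$. The law with density $\max(dF_\emptyset,dF_S)/(1+v_m)$ is then admissible both as $H_0$ and as $H_1$. Taking $\nu=1$ gives $\D(T)\ge\gamma$.\qed

\refstepcounter{section}
\subsection*{E. Proof of Theorem \ref{thm:normal}}

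Here $\psi(x)=x$ and $\|\Delta-\Psi_S\|_2\le\theta K^{o(1)}$. Any fixed power of $m$ or $L$ is $K^{o(1)}$.

\medskip\noindent\emph{Lower bound.}
If $\beta=0$, use \eqref{eq:basic}. Otherwise $a>0$, so $\kappa:=\sqrt m/r=o(\sqrt{\log K})$. Put $y=(1-\epsilon)f_\theta/f-1$ and $d_0=\int y^+f$, and define the density $g=y^-f/(\epsilon+d_0)$. Define $H_1$ and $h_v$ by \eqref{eq:h} with this $g$. From $e^u\ge1+u$,
\[
\frac gf(x)\le\Big(1-\frac{1-\epsilon}{r}\Big(x-\frac\theta2\Big)\Big)^+\le\exp\Big\{-\frac{1-\epsilon}{r}\Big(x-\frac\theta2\Big)\Big\}.
\]
With $z=\Psi_v/\sqrt m$, the first product in \eqref{eq:h} is $\exp(\epsilon\kappa z-m\theta^2/2)$. Hence $|h_v|\le C\epsilon e^{\kappa|z|}$.

For $k\in v$ we have $\E_0(h_v\mid x_k)=(y^+-d_0g/f)(x_k)$. Since $y\le e^{\theta(x-r)}-1$, we get $d_0^2\le\|y^+\|_2^2\le C\theta^2e^{-r^2/2}$. Also $\|g/f\|_2\le C$. Let $\Pi$ be the orthogonal projection onto sums of functions of single streams of $v$, so that $\Pi u=\sum_{k\in v}\E_0(u\mid x_k)-(m-1)\E_0u$. Then
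\[
\|\Pi h_v\|_2^2\le Cm\theta^2e^{-r^2/2}.
\]

Put $h_v^\circ=h_v\one\{|z|\le2\sqrt{\log K}\}$ and $h_v'=h_v^\circ-\Pi h_v^\circ$. The functions $h_v'$ satisfy the assumptions of Proposition \ref{prop:mem} with
\[
\rho=Cm\epsilon e^{2\kappa\sqrt{\log K}}=\theta K^{o(1)}.
\]
By Cauchy--Schwarz, $\|h_v-h_v^\circ\|_2^2\le C\epsilon^2e^{4\kappa^2}/K$. Since $h_v-h_v'=\Pi h_v+(1-\Pi)(h_v-h_v^\circ)$, the chi-square divergence of $H_1$ from $(1+h_v')F_\emptyset$ is at most
\[
2\|h_v-h_v'\|_2^2\le\theta^2K^{-\min(a,1)+o(1)}.
\]
Fix $0<\eta<\beta$ and let $n=\lfloor\theta^{-2}K^{\beta-\eta}\rfloor$. As $\beta\le\min(a,1)$, the two laws of $n$ rows are at total variation distance $o(1)$. As $\beta\le\min(2-\sigma,2+4\tau-2\sigma)$, the last term in Proposition \ref{prop:mem} is $o(1)$ for the family \eqref{eq:N}. Also $n/\gamma\to0$. Lemma \ref{lem:block} gives $\D^*(s)\ge(1-o(1))n$.

\medskip\noindent\emph{Upper bound.}
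The search has three stages. Each is stopped at the number of rounds stated below, and the constants are chosen so that each fails with probability at most $1/12$.

\medskip\noindent\emph{Stage 1: thinning by tail counts.}
This stage is used only if $a<\min(2-\sigma,2+4\tau-2\sigma)$, so that $\beta=a<1$. Let $\cA=(r+2,\infty)$ and $p=\int_{\cA}f=K^{-a+o(1)}$. For large $K$,
\[
(1-\epsilon)f_\theta\ge(1+1.9\theta)f\ \text{ on }\cA,\qquad\int_{\cA}f_\theta\le(1+Cr\theta)p .
\]
Start with the set $\cC$ of all streams. While $|\cC|>mr^2(\log K)^2/p$, put
\[
w=\one\Big\{\sum_{k\in\cC}\one\{x_k\in\cA\}\le|\cC|p\Big(1+\frac1{4r}\Big)\Big\},\qquad t_k=\frac{H_1(w\one\{x_k\in\cA\})}{p}.
\]
By Chernoff's bound, $F_S(w=0)\le\exp(-c|\cC|p/r^2)\le\theta p/10$. So $t_k\ge1+1.8\theta$ for $k\in S$, and $t_k\ge1-2r\theta$ for all $k$. The average of $t_k$ over $\cC$ is at most
\[
(1-\epsilon)(1+Cmr\theta/|\cC|)+\epsilon\{1+1/(4r)\}\le1+\theta/2 .
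\]
Hence at least a fraction $1/(6r)$ of $\cC$ has $t_k\le1+\theta$.

Estimate the $t_k$ from $\lceil C\log K/(p\theta^2)\rceil$ fresh rows, and delete the streams whose estimate is below $1+1.4\theta$. By Chernoff's bound, with probability at least $1-1/K$ this deletes that fraction and keeps $S$. After at most $\lceil6r\log K\rceil$ rounds, $S\subset\cC$ and $|\cC|\le K^{a+o(1)}$. The stage uses $O(K\log K)$ bits and $\theta^{-2}K^{a+o(1)}$ rows.

\medskip\noindent\emph{Stage 2: finding half of $S$.}
On the remaining streams, run the search with $R=\emptyset$, $\zeta=1/(100m)$, and the features $Y_k=\operatorname{sign}x_k$ and $Y_kY_l$ for $k\ne l$. Both $p_*$ and $q$ are polynomial in $m$. If Stage 1 was used, \eqref{eq:count} is at most $K^{a+o(1)}$, because $|\cC|\le K\le s$. If it was not, use \eqref{eq:count} when $\sigma\le4\tau$ and \eqref{eq:store} when $\sigma>4\tau$. In every case the stage takes $\theta^{-2}K^{\beta+o(1)}$ rows.

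Let $j=|S\setminus U|$ and $G^*(u)=rG_1(wu)/2$, a measure of mass at most $r/2$. By \eqref{eq:cert}, distinct $k,l\in S\setminus U$ satisfy
\[
G^*(Y_k)\le-(2\pi)^{-1/2}+7\zeta\le-1/3,\qquad|G^*(Y_kY_l)|\le7\zeta .
\]
Cauchy--Schwarz for $\sum_{k\in S\setminus U}Y_k$ gives
\[
j^2/9\le(r/2)(jr/2+7\zeta j^2)\le jr^2/4+j^2/36 .
\]
Thus $j\le3r^2\le m/2$.

\medskip\noindent\emph{Stage 3: finding a direction.}
Let $x$ now denote the row restricted to $U$, and let $u=|U|$, so that $288\le m/2\le u\le m^{O(1)}$. Let $\mu\in\mathbb R^U$ be the indicator vector of $S\cap U$. Write $|\cdot|$ for the Euclidean norm, and put $d=\lceil10\log u\rceil$. Start with $w=\one\{|x|^2\le4u\}$.

All weights in this stage are even functions, so $\E_0(wxx^\top\Psi_S)=0$. Hence $\hat\Sigma=\hat\lambda(wxx^\top)/r$ estimates $G_1(wxx^\top)$ to within $1$ in operator norm, from $\theta^{-2}K^{o(1)}$ fresh rows. Suppose $\hat\Sigma$ has $d$ eigenvalues above $6$. Let $P$ project onto $d$ corresponding eigenvectors, and multiply $w$ by $\one\{|Px|^2\le4d\}$. Before this update $G_1(w|Px|^2)\ge5d$ and $w|Px|^2\le4u$, so the update removes $G_1$-mass at least $1/(4u)$. It removes $F_\emptyset$-mass at most $e^{-0.8d}\le u^{-8}$, by the chi-square tail bound. After at most $4u$ updates, therefore, the span $\mathcal E$ of the eigenvectors with eigenvalue above $6$ has dimension below $d$, and $F_\emptyset(w=0)\le u^{-6}$.

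Now $|G_1(w\,e^\top x)|\le\sqrt7$ for unit vectors $e\perp\mathcal E$. Also
\[
|\E_0(wx\Psi_S)-\mu|\le|\mu|\,\E_0\{(1-w)|x|^2\}\le0.1 .
\]
Estimate the vector $\lambda(wx)$ to within $0.1$, and let $y$ be the projection of the estimate on $\mathcal E^\perp$. Let $\mu_\perp$ be the same projection of $\mu$. By \eqref{eq:lambda}, $|y-\mu_\perp|\le\sqrt7\,r+0.3\le3r$.

Take as directions $y/|y|$, if $y\ne0$, and a $1/2$-net of the unit sphere of $\mathcal E$ with at most $5^d=m^{O(1)}$ points. Since $|\mu|^2\ge m/2$, one of $\mu_\perp$ and $\mu-\mu_\perp$ has norm at least $\sqrt m/2$. In the first case, $e=y/|y|$ has $e^\top\mu\ge\sqrt m/2-6r\ge\sqrt m/4$. In the second, some net point has $e^\top\mu\ge\sqrt m/4$. For this $e$, the test $\chi=\one\{e^\top x>0\}$ satisfies
\[
\lambda(\chi)\ge\frac{e^\top\mu}{\sqrt{2\pi}}-o(1)\ge2r\ge r+1 .
\]
It is a witness with $\delta=1/2$. The weights and directions can be recomputed from the stored, rounded estimates, so this stage needs $K^{o(1)}$ bits. Section \ref{sec:confirm} now gives $\D^*(s)\le\theta^{-2}K^{\beta+o(1)}$.\qed

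\end{document}
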